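# How Many Levels Does a Voting Ensemble Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A flat majority vote can be made perfect exactly when, under every distribution, some member is right more than half the time. We find the corresponding law for hierarchies of votes. Suppose the best member is only guaranteed performance $g$, possibly far below one half. If any hierarchy is perfect, the least number of levels lies between $\log_2(1/g)$ and $\log_2(1/g)+2.48$. More precisely, $d$ levels require $g>2^{-d}$, while $g\ge 4\ln 2\cdot 2^{-d}$ suffices, and neither constant can be improved. We also determine the best and worst performance of a hierarchy, within a constant factor, from the performances of its members. Finally, we solve Fishburn's 1975 problem on the height of representative systems up to an additive constant.

**Keywords:** Ensembles, Hierarchical Voting, Boosting, Majority Gates, Representative Systems.

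## 1 Introduction

Matan (1996) gave tight bounds on the performance of a flat majority ensemble. They imply that a vote at most doubles performance, so that perfection requires members above 50%. He also observed that a two-level vote of nine classifiers can gain a factor of 2.25. That gain occurs when the members' errors are arranged to suit the hierarchy.

We ask what hierarchies can do with an ensemble whose errors we do not get to arrange. There turn out to be only two obstacles. Every two patterns must be classified correctly by a common member, and each level at most doubles performance. Once the first obstacle is absent, every ensemble attains the doubling rate, with fewer than three levels to spare. One linear program therefore predicts the optimal depth.

## 2 A Motivating Example

**Example 1 (Six patterns)** Take six equally likely patterns and two ensembles of fifteen classifiers. Every classifier is correct on exactly two patterns, so it performs at 33%.

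In $\mathcal E_1$ the patterns are split into three pairs, and five members are correct on each pair. No hierarchy of votes does better than 33%.

In $\mathcal E_2$ there is one member for each of the fifteen pairs. The three members inside a triple of patterns vote correctly on that triple, which gives 50%. Now arrange five patterns in a cycle and let the five consecutive triples vote. The result is correct on all five, which gives 83%. Three such votes, omitting different patterns, combine into a perfect classifier.

The difference is that in $\mathcal E_2$ any two patterns share a correct member. The construction also used the symmetry of $\mathcal E_2$. The next section shows that symmetry is unnecessary: three levels suffice for any ensemble with the sharing property and a guaranteed performance of 29.3%.

## 3 Depth Bounds on hierarchical ensembles

Let $X$ be the domain, $c:X\to\{0,1\}$ the target, and $h_1,\dots,h_n$ the members. For a classifier $f$, let $I_f(x)$ be 1 if $f(x)=c(x)$ and 0 otherwise. Its *performance* under a distribution $\mathcal D$ is $E_{\mathcal D}I_f$. Patterns with the same set of correct members can be merged, so we take $X$ finite.

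A *hierarchy* of depth 0 is a member. A hierarchy of depth $d+1$ is a majority vote over an odd number of *seats*, each filled by a hierarchy of depth at most $d$. One hierarchy may fill many seats, so weighted votes are included. One-seat votes let us pad the depth. A hierarchy is *perfect* if it is correct on all of $X$, and $d^*$ is the least depth of a perfect hierarchy.

The ensemble is *linked* if every two patterns, not necessarily distinct, have a common correct member. Its *guaranteed performance* is
$$g=\min_{\mathcal D}\max_i E_{\mathcal D}I_{h_i}=\max_w\min_{x\in X}\sum_i w_iI_{h_i}(x).\tag{1}$$
Here $w$ ranges over probability vectors, and the equality is the minimax theorem.

**Theorem 1** *A perfect hierarchy exists if and only if the ensemble is linked. For a linked ensemble,*
$$d^*\le d\ \Longrightarrow\ g>2^{-d}\qquad(d\ge1),\tag{2}$$
$$g\ge 1-2^{-4/2^d}\ \Longrightarrow\ d^*\le d\qquad(d\ge2).\tag{3}$$
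*Consequently*
$$\log_2\frac1g\ \le\ d^*\ <\ \log_2\frac1g+2.48.\tag{4}$$

For $d=3,4,5$ the requirement in (3) is about 29.3%, 15.9% and 8.3%. It is always less than $4\ln2\cdot2^{-d}$. The gap between (2) and (3) cannot be closed.

**Theorem 2**

*(a) For every $d\ge1$ there are ensembles with $d^*\le d$ and $g$ arbitrarily close to $2^{-d}$.*

*(b) For every $d\ge9$ there is a linked ensemble with $d^*>d$ and $g\ge(1-O(2^{-d/2}))\,4\ln2\cdot2^{-d}$.*

The construction behind Theorem 1 always keeps room for one more pattern. Call $A\subseteq X$ *$d$-flexible* if, for every $z\in X$, some hierarchy of depth $d$ is correct on $A\cup\{z\}$. Let $A_i$ be the set on which $h_i$ is correct.

**Lemma 1** *In a linked ensemble, any union of $2^k$ of the sets $A_i$, repetitions allowed, is $(k+1)$-flexible.*

**Proof** For $k=0$, fix $i$ and $z$. Let $r\ge1$ be the number of members correct at $z$. Give each of them one seat, and give $h_i$ a further $r-1$ seats. At $z$, at least $r$ of the $2r-1$ seats are correct. At $x\in A_i$ the further seats are correct, and so is at least one of the first $r$, because the ensemble is linked.

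Now let $A$ and $B$ be $d$-flexible, fix $z$, and put $m=|X|$. For each $y\in X$, give one seat to a depth-$d$ hierarchy $f_y$ that is correct on $B\cup\{y\}$. Give $m-1$ seats to a depth-$d$ hierarchy $f$ that is correct on $A\cup\{z\}$. On $B$, all $m$ of the $f_y$ are correct. At $x\in A\cup\{z\}$, both $f$ and $f_x$ are correct, and together they hold $m$ of the $2m-1$ seats. So $A\cup B$ is $(d+1)$-flexible, and the lemma follows by induction. ∎

**Proof of Theorem 1**

- (Lower Bound) Two majorities of the same seats have a seat in common. By induction, a hierarchy that is correct at $x$ and $y$ contains a member that is correct at both. So the ensemble must be linked.

  Walk down from the top of a hierarchy $f$, choosing a uniformly random seat at each step. Let $v$ be the hierarchy reached after $k\ge1$ steps. A correct vote has more than half of its seats correct, so
$$I_f(x)=1\ \Longrightarrow\ \Pr[I_v(x)=1]>2^{-k}.\tag{5}$$
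  The law of $v$ does not depend on $x$. If $f$ is perfect and $k=d$, this law is a vector $w$ in (1) that proves (2).

- (Upper Bound) Put $s=2^{d-2}$ and $m=|X|$. Draw $s$ members independently from an optimal $w$ in (1), and let $A$ be the union of their sets $A_i$. Each pattern lies in $A$ with probability at least $1-(1-g)^s\ge\frac12$.

  Draw $z\in X$ uniformly and independently. By Lemma 1, some hierarchy of depth $d-1$ is correct on $A\cup\{z\}$. This random hierarchy is correct at each pattern with probability at least $\frac12+\frac1{2m}$. Let an odd number $M>2m^2\ln m$ of independent copies vote. By Hoeffding's inequality, the vote fails to be perfect with probability at most $me^{-M/(2m^2)}<1$. This proves (3).

A linked ensemble has $g\ge1/n$, so (3) applies for some $d$. It applies as soon as $2^d\ge4\ln2/g$, and $\log_2(4\ln2)<1.48$. This gives (4). ∎

Theorem 2 needs a sharp replacement for Markov's inequality. Section 6 credits its origin.

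**Lemma 2** *Let $\xi_i$ be independent bits of mean $1-e^{-t}$, let $y_i\ge0$, and suppose $\lambda=t\sum_iy_i<1$. Then*
$$\Pr\Big[\sum_iy_i\xi_i\ge1\Big]\le1-e^{-\lambda}.$$

**Proof** All variables $E,E',E_i$ below are independent standard exponentials. Consider items $1,\dots,N$ with parameters $b_i>0$. For a set $A$ of items put
$$Z_A=E_0+\sum_{i\notin A}E_i-\sum_{i\in A}b_iE_i,\qquad K(A)=\Pr[Z_A>0].$$
An ordering of the items has prefixes $C_0=\emptyset,C_1,\dots,C_N$. Its *chain law* gives $C_j$ probability $K(C_j)-K(C_{j+1})$, where $K(C_{N+1})=0$.

- (A mixture of chains) *The random set that contains each item $i$ independently with probability $1/(1+b_i)$ is a mixture of chain laws.*

  We use induction on $N$, the case $N=0$ being trivial. Fix an ordering of $N$ old items, numbered in that order, and a new item with parameter $b$. Write $Z_j=Z_{C_j}$, formed from the old items only, and put
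$$k_j=\Pr[Z_j>0],\quad u_j=\Pr[Z_j+E>0],\quad v_j=\Pr[Z_j-bE>0],\quad \theta_j=\frac{u_j-k_j}{u_j-v_j}.$$
  Then $\theta_0=0$ and $\theta_j\in[0,1]$. Set $\theta_{N+1}=1$ and $k_{N+1}=v_{N+1}=0$.

  We first show that $\theta_j$ is nondecreasing. For $1\le j\le N$, write $Z_{j-1}=W+E_j$ and $Z_j=W-b_jE_j$. The density $\phi$ of $W$ is log-concave, being a convolution of log-concave densities. So for $z<z'$ and $e,e'\ge0$,
$$\phi(z-e)\,\phi(z'+b_je')\le\phi(z+b_je')\,\phi(z'-e).$$
  Averaging over $e,e'$ gives $\phi_{j-1}(z)\phi_j(z')\le\phi_j(z)\phi_{j-1}(z')$, where $\phi_j$ is the density of $Z_j$. Multiply by $e^{z}e^{-z'/b}$ and integrate over $z<0<z'$. The result is
$$(u_{j-1}-k_{j-1})(k_j-v_j)\le(u_j-k_j)(k_{j-1}-v_{j-1}),$$
  which says that $\theta_{j-1}\le\theta_j$.

  We may therefore insert the new item after the first $J$ old items, where $\Pr[J<j]=\theta_j$. Draw a set from the resulting chain law. It contains old item $j$ with probability $\theta_jv_j+(1-\theta_j)u_j=k_j$, so its old part has the old chain law. It equals $C_{j-1}$ plus the new item with probability $\theta_j(v_{j-1}-v_j)$. The new item is thus independent of the old part, with the right probability, provided that
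$$\theta_j(v_{j-1}-v_j)=\frac{k_{j-1}-k_j}{1+b}\qquad(1\le j\le N+1).\tag{6}$$

  For $j=N+1$, this holds because $Z_N$, conditioned on being positive, is a standard exponential. For $j\le N$, write $\rho(\cdot)$ for the value of a continuous density at 0. If $V$ has a density, $\alpha>0$ and $\beta\ge0$, conditioning on $V$ shows that
$$\Pr[V+\alpha E>0]-\Pr[V-\beta E>0]=(\alpha+\beta)\,\rho(V+\alpha E-\beta E').$$
  With $U=Z_j+E$, four applications give
$$k_{j-1}-k_j=(1+b_j)\rho(U),\qquad v_{j-1}-v_j=(1+b_j)\rho(U-bE'),$$
$$u_j-k_j=\rho(U),\qquad u_j-v_j=(1+b)\rho(U-bE').$$
  These imply (6). Averaging over the old orderings completes the induction.

- (The tail bound) Let $\delta>0$. Replace each $\xi_i$ with $y_i>0$ by $\lceil t(1+y_i/\delta)\rceil$ items of parameter $y_i/\delta$. At least one of them is present with probability at least $1-e^{-t}$. So the probability in the lemma is at most that of the family $\mathcal U=\{A:\delta\sum_{i\in A}b_i\ge1\}$.

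  This family is closed upwards. A chain law gives it probability $K(A)$, where $A$ is the first prefix in $\mathcal U$, or 0 if there is none. It therefore suffices to bound $K(A)$ for $A\in\mathcal U$.

  The variable $S=\delta\sum_{i\in A}b_iE_i$ has a log-concave density and mean at least 1. Hence $\Lambda(x)=-\ln\Pr[S>x]$ is convex, with $\Lambda(0)=0$. Since $\Lambda(S)$ is a standard exponential, Jensen's inequality shows that $\Lambda\le1$ at the mean of $S$. Thus $\Lambda(x)\le x$ on $[0,1]$. For $\lambda<\lambda'<1$ we get
$$K(A)\le1-e^{-\lambda'}+\Pr\Big[\delta\sum_{i=0}^NE_i>\lambda'\Big].$$
  As $\delta\to0$ we have $\delta N\to\lambda$, so the last term vanishes. Now let $\lambda'\to\lambda$. ∎

**Proof of Theorem 2**

- (Part a) Take a tree of depth $d$ with $2k-1$ seats per vote and distinct members at the leaves. Include one pattern for each minimal set of correct members that makes the root correct. The tree is perfect, and by symmetry $g=(k/(2k-1))^d$. Let $k\to\infty$.

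- (Part b) Put
$$s=2^{d-2},\qquad\varepsilon=s^{-1/2},\qquad t=(\ln2-7\varepsilon)/s,\qquad p=1-e^{-t}.$$
  For $d\ge9$ we have $0<p\le1/s$. The patterns are the pairs $(\xi,a)$ with $\xi\in\{0,1\}^r$ and a label $a\in\{1,\dots,3s^2\}$. *Main* member $i$ is correct when $\xi_i=1$. For every two labels there is also a *link* member, correct exactly on the patterns with those labels. So the ensemble is linked. Draw the $\xi_i$ independently with mean $p$, and draw $a$ uniformly.

  Consider a flat vote $v$. If it is correct, then more than half of its link seats or more than half of its main seats are correct. The first event occurs for at most three labels, since each link seat is correct for two. So it has probability at most $1/s^2$.

  For the second event, sort the main members by decreasing number of seats, and let $i(v)$ come first. Summation by parts shows that some prefix of this list must contain more correct members than wrong ones. If $\xi_{i(v)}=0$, a walk that steps up with probability $p$ and down otherwise must then climb from $-1$ to $+1$. It does so with probability at most $(p/(1-p))^2\le2/s^2$. Hence
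$$I_v\le\xi_{i(v)}+R_v,\qquad R_v\ge0,\qquad E R_v\le3/s^2.$$

  Let $f$ have depth $d-1$. Apply (5) with $k=d-2$ and average the last inequality over $v$. We obtain
$$I_f\le\sum_iy_i\xi_i+R,\qquad y_i\ge0,\qquad\sum_iy_i=s,\qquad R\ge0,\qquad ER\le3\varepsilon^2.$$
  If $f$ is correct, then $\sum_iy_i\xi_i\ge1-\varepsilon$ or $R>\varepsilon$. Also $ts/(1-\varepsilon)\le\ln2-6.3\varepsilon$. Lemma 2 and Markov's inequality give
$$EI_f\le1-\tfrac12e^{6.3\varepsilon}+3\varepsilon\le\tfrac12-0.15\varepsilon.$$

  This bound does not depend on $r$. Delete the patterns with $\sum_i\xi_i<(1-\varepsilon)pr$. For large $r$ they have probability below $0.1\varepsilon$. So every hierarchy of depth $d-1$ performs below $\frac12$ under the conditional distribution. A perfect vote has a seat that performs above $\frac12$, and therefore $d^*>d$. Uniform weights on the main members give $g\ge(1-\varepsilon)p=(1-O(\varepsilon))\ln2/s$. ∎

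## 4 Members that may abstain

Now let each of $n$ voters cast $+1$, $-1$ or $0$, giving a *profile* $D\in\{-1,0,1\}^n$. A *sign hierarchy* of depth 0 is a voter. One of depth $d+1$ is the sign of a sum of sign hierarchies of depth at most $d$, repetitions allowed. A tie gives 0.

Call a set of profiles *compatible* if any $D,D'$ in it, not necessarily distinct, have $D_i+D'_i>0$ for some $i$. Following Fishburn (1975), a *representative system* is a function $F:\{-1,0,1\}^n\to\{-1,0,1\}$ such that:

- $F$ is monotone, $F(1,\dots,1)=1$, and $F(-D)=-F(D)$;
- the nonzero profiles with $F(D)=0$ split into two compatible sets $Z$ and $-Z$.

Fishburn asked how fast $\mu(n)$ grows, where $\mu(n)$ is the least depth that suffices for every representative system on $n$ voters.

**Theorem 3** *For all large $n$,*
$$\log_2n-3\ \le\ \mu(n)\ \le\ \lceil\log_2n\rceil+3.$$

**Proof** A *list rule* reads all the voters in a fixed order and returns the first nonzero vote, or 0 if there is none. It has depth 1, using powers of two as seat counts.

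- (Upper Bound) Let $Y$ be compatible. Regard the list rules as an ensemble on the domain $Y$, with target $+1$. Every profile in $Y$ contains a $+1$. So $n$ list rules, one starting with each voter, have correct sets that cover $Y$.

  The ensemble is linked. Given $D,D'\in Y$, we may assume that $D_i=1$ and $D'_i\ge0$ for some $i$. Read $i$ first and then, if necessary, a voter who casts $+1$ in $D'$. Lemma 1 now gives a sign hierarchy $G_Y$ of depth $\lceil\log_2n\rceil+2$ that equals $+1$ on $Y$. It is nonzero on every nonzero profile, so it is itself a representative system.

  Given $F$, let $P=F^{-1}(1)$. Both $P\cup Z$ and $P\cup(-Z)$ are compatible, because $D\le-D'$ implies $F(D)+F(D')\le0$. Sign hierarchies are odd functions, so
$$F=\operatorname{sign}\big(G_{P\cup Z}+G_{P\cup(-Z)}\big).$$

- (Reduction to list rules) Attach a random list of voters to each sign hierarchy. A voter lists itself. A vote concatenates independent lists for its seats, in uniformly random order.

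  Call a hierarchy *awake* at $D$ if some voter in it casts a nonzero vote. We claim that if $f$ has depth $d$, is awake, and has $f(D)\ge0$, then the first nonzero vote on its list is $+1$ with probability at least $2^{-d}$. Seats that are not awake return 0, so at least half of the awake seats return a nonnegative value. The first awake seat is uniform among them, and the claim follows by induction.

  So if a sign hierarchy of depth $d$ equals $+1$ on $Y$, some list rule equals $+1$ on at least a fraction $2^{-d}$ of $Y$. It remains to find a compatible $Y$ on which every list rule achieves less than $8/n$. Then $G_Y$ needs depth at least $\log_2n-3$.

- (Lower Bound) Split the voters into parts $V_1,V_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Choose signs $\sigma(u,v)$ uniformly and independently over unordered pairs of distinct voters. Set $\sigma(v,u)=-\sigma(u,v)$ if both lie in $V_1$, and $\sigma(v,u)=\sigma(u,v)$ otherwise.

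  The set $Y$ has one profile for each $(i,j)\in V_1\times V_2$. Voters $i$ and $j$ cast $+1$. Any other voter $k$ abstains if $\sigma(i,k)\sigma(j,k)=-1$, and casts $-1$ otherwise.

  This set is compatible. Two profiles that share a $+1$ voter present no difficulty. For disjoint $(i,j)$ and $(k,l)$, the four numbers
$$\sigma(i,k)\sigma(j,k),\quad\sigma(i,l)\sigma(j,l),\quad\sigma(k,i)\sigma(l,i),\quad\sigma(k,j)\sigma(l,j)$$
  have product $-1$. So some voter casts $+1$ in one profile and abstains in the other.

  Put $L=\lceil4\log_2n\rceil$, and fix distinct voters $v_1,\dots,v_t$ with $t\le L$. Count the profiles in which $v_t$ casts $+1$ and $v_1,\dots,v_{t-1}$ abstain. Each of at most $\lceil n/2\rceil$ possible partners of $v_t$ qualifies independently with probability $2^{1-t}$. By Hoeffding's inequality, the count exceeds $\lceil n/2\rceil2^{1-t}+n^{2/3}$ with probability at most $e^{-2n^{1/3}}$. With probability $1-o(1)$, this happens for none of the at most $Ln^L$ sequences.

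  Next fix $L$ voters, and view the profiles in which all of them abstain as edges between the remaining voters of $V_1$ and $V_2$. A given forest of $L$ edges is present with probability $2^{-L^2}$. There are at most $n^{3L}$ choices of voters and forest, so with probability $1-o(1)$ none is present. Each such graph then has fewer than $2L$ non-isolated vertices, and hence at most $L^2$ edges.

  Fix signs with both properties. Every list rule returns $+1$ on at most
$$\sum_{t=1}^L\big(\lceil n/2\rceil2^{1-t}+n^{2/3}\big)+L^2=(1+o(1))n$$
  of the $\lfloor n^2/4\rfloor$ profiles. For large $n$ this fraction is below $8/n$. ∎

## 5 Examples & Ramifications

We return to members that do not abstain, and answer Matan's original question for hierarchies. For $\mathbf g=(g_1,\dots,g_n)\in[0,1]^n$, let $T_d(\mathbf g)$ be the sum of its $\min(n,2^d)$ largest entries, and put
$$B_d(\mathbf g)=\min\Big(1,\ T_d(\mathbf g),\ \sqrt{g_1^2+\dots+g_n^2}\Big).$$

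**Theorem 4** *Let $d\ge1$. If the members have performances $\mathbf g$ under one distribution, then every hierarchy of depth $d$ has performance at most $B_d(\mathbf g)$ and error at most $B_d(\mathbf 1-\mathbf g)$. For every $\mathbf g$, each bound is attained within a factor of 6 by some ensemble and hierarchy.*

**Proof** Negating the target exchanges performance and error, so we treat performance only.

- (Upper Bound) Let $f$ have performance $G$. With probability $G^2$ it is correct on both of two independent patterns, and then so is some member. Thus $G^2\le\sum_ig_i^2$. Next, (5) gives a probability vector $w$ with $I_f\le\sum_i\min(1,2^dw_i)I_{h_i}$. The coefficients lie in $[0,1]$ and sum to at most $2^d$, so $G\le T_d(\mathbf g)$.

- (Lower Bound) Use the uniform distribution on $[0,1]$, and put $G=B_d(\mathbf g)/6$. Axis-parallel squares of sides $g_i/3$ have total area at least $4G^2$, and they can cover $[0,G]^2$. This is clear if some side is at least $G$. Otherwise, shrink each nonzero side by less than a factor of two to the form $G2^{-k}$, and place the squares, largest first, in free cells of the dyadic grid.

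  Make $h_i$ correct on the two projections of its square. The ensemble is then linked on $[0,G]$, and each member has used at most two thirds of its allowance. Since $T_{d-1}(\mathbf g)\ge3G$, the remaining thirds of at most $2^{d-1}$ members can cover $[0,G]$. Enlarge the correct sets to measure exactly $g_i$. Lemma 1, applied to the domain $[0,G]$, gives a hierarchy of depth $d$ that is correct there. ∎

**Example 2 ($n$ members)** The square-root bound shows that a linked ensemble has $g\ge1/\sqrt n$. This is asymptotically attained by a projective plane of order $q$. Take its $n=q^2+q+1$ points as members and its lines as patterns, with each member correct on the lines through it. Then $g=(q+1)/n$. Two consequences follow.

- A hierarchy can multiply the performance of $n$ equally good members by about $\sqrt n$, and by no more. Iterating Matan's nine-member tree gives only about $n^{0.37}$.
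- Every monotone rule on $n$ binary votes that treats the two classes alike is a hierarchy of depth less than $\frac12\log_2n+2.48$. To see this, take the winning coalitions as patterns. The perfect hierarchies for projective planes are rules that need depth $\frac12\log_2n-O(1)$. By Theorem 3, abstention doubles the worst-case depth.

**Example 3 (Size)** If repeated sub-hierarchies are shared, the construction in Theorem 1 has size polynomial in $n$ and $|X|$. The dependence on $|X|$ disappears when a small combiner exists.

Suppose $c=\varphi(h_1,\dots,h_n)$, where $\varphi(\neg h)=\neg\varphi(h)$. Suppose also that $\varphi$ has a depth-$\Delta$ circuit of $S$ majority gates that may use the constants 0 and 1. Such gates include AND and OR. Replace 0 by $h_i$ and 1 by $h_j$. By symmetry between the classes, the result computes $c$ whenever $h_i\ne h_j$. Its majority with $h_i$ and $h_j$ is therefore correct on $A_i\cup A_j$.

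The doubling step of Lemma 1 now works with the $n$ sets $A_j$ in place of single patterns. A union of at least $2/g$ sets drawn from $w$ covers each pattern with probability at least $1-e^{-2}$. Since $|X|\le2^n$, $O(n)$ seats suffice at the top. We obtain a perfect hierarchy of depth $\Delta+\log_2(1/g)+O(1)$ with $O(n^2S+n^3)$ distinct votes.

**Example 4 (Many classes)** Let a vote return the class that holds more than half of the seats, and "unknown" if there is none. It is correct exactly when more than half of its seats are. So Theorems 1 and 2 hold unchanged for any number of classes.

## 6 Related work

The flat criterion $g>\frac12$ underlies boosting (Schapire 1990; Freund 1995). The same duality appears in (Goldmann, Håstad & Razborov 1992) and (Häggström, Kalai & Mossel 2006). Inequality (2) and Theorem 2(a) iterate the observations of Matan (1996). Our contribution is the converse for every ensemble, with its optimal constant.

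That a linked ensemble has *some* perfect hierarchy is classical. It is Monjardet's median theorem, for which see (Loeb 1995). Loeb also shows that three-seat votes need depth linear in $n$. In the study of quorum systems $g$ is called the load, and the bound $1/\sqrt n$ and the projective planes appear in (Naor & Wool 1998). Kozachinskiy and Podolskii (2020) use two disagreeing inputs in place of constants, as we do in Example 3.

Fishburn (1975) showed that $\mu(n)$ is unbounded and at most $n-1$, and conjectured sublinear growth. Keiding (1984a; 1984b) confirmed this with logarithmic upper bounds in the number of voters, about $2\log_2n$ in the case of $\mu(n)$. We quote Keiding's work from memory, and a doubling step like that of Lemma 1 may well go back to it. We know of no earlier determination of the leading term of $\mu(n)$, or of the depth of each individual ensemble within an additive constant.

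Lemma 2 is a limiting case of a conjecture of Samuels (1966). Its proof follows our recollection of the chain-insertion argument with which Vlassis and Thomas (2026) proved Gaffke's conjecture. We claim no credit for that idea, and have given the argument in full.

## 7 Discussion

The 50% barrier belongs to flat votes. For hierarchies, whether perfection is possible depends only on pairs of patterns. Individual performance determines how many levels are needed, at the price of one level for each halving.

These results concern representation, and they say nothing about generalization from a sample. They matter when a poor classifier cannot be repaired by negating it, as with many classes or with rules that must respect their voters.

One question remains open. We have shown that the threshold $1-2^{-4/2^d}$ is optimal up to a factor $1-O(2^{-d/2})$. We conjecture that it is exactly optimal for every $d\ge2$.
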